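\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for Empirical Dynamic
Programming in Discounted Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
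\maketitle

{\small\noindent\textbf{Abstract.}
We give a short, elementary proof of the functional central limit theorem of
Chen, Isik, and Milz for sample-based value functions in discounted stochastic
optimal control. A compactness estimate for a penalized minimum takes the place
of Hadamard differentiability and the delta method. Together with the
contraction property, the same estimate shows that the empirical linearization
condition assumed in the original theorem follows from its other hypotheses.
The Gaussian limit therefore requires no smoothing by the noise and no entropy
bound for the sample-based value functions. The argument also removes two
hypotheses from the corresponding theorem for nonunique optimal policies.

\medskip\noindent\textbf{Key words.}
central limit theorem; empirical dynamic programming; sample average
approximation; contraction mapping; tightness\par}

\section{Introduction}

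In data-driven stochastic optimal control (SOC), the noise distribution is known
only through a sample. Empirical dynamic programming (DP) solves the control
problem as though the empirical distribution of $N$ observations were the true
one. This sample average approximation (SAA) replaces the DP operator $\cT$ by a
random operator $\hat\cT_N$, and the value function $V=\cT V$ by the random fixed
point $\hat V_N=\hat\cT_N\hat V_N$.

For compact Lipschitz models in which all optimal controls at a state have the
same one-step outcome, Chen, Isik, and Milz \cite[Theorem~2.1]{CIM} prove the
functional central limit theorems (CLTs)
\[
N^{1/2}(\hat\cT_NV-\cT V)\rightsquigarrow\mathfrak H
\quad\text{and}\quad
N^{1/2}(\hat V_N-V)\rightsquigarrow(I-\gamma\cL)^{-1}\mathfrak H .
\]
Here $\mathfrak H$ is Gaussian, $\gamma$ is the discount factor, and $\cL$ is the
transition operator of the optimally controlled system. They obtain the first
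limit by differentiating the minimum operator. For the second, they assume that
$\hat\cT_N$ can be linearized between $V$ and $\hat V_N$. They identify the
verification of this assumption as the main technical difficulty, and carry it
out for several classes of models.

This paper derives both limits from one estimate and dispenses with the
assumption. We work with the rescaled operator
\begin{equation}\label{eq:Gamma}
\Gamma_N(W)\coloneqq N^{1/2}\bigl(\hat\cT_N(V+N^{-1/2}W)-V\bigr).
\end{equation}
The first CLT concerns its value at zero, and the second concerns its fixed point
$Y_N\coloneqq N^{1/2}(\hat V_N-V)$. After rescaling, a suboptimal control pays
$N^{1/2}$ times its optimality gap, so only optimal controls matter in the limit.
Compactness and the law of large numbers turn this observation into
\begin{equation}\label{eq:expansion}
\Gamma_N(W_N)=H_N+\gamma\cL W_N+o_p(1)
\quad\text{for every tight sequence }(W_N),
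\end{equation}
where $H_N$ is a normalized sum of independent random functions and
$H_N\rightsquigarrow\mathfrak H$. The choice $W_N=0$ gives the first CLT.

We cannot choose $W_N=Y_N$, because $(Y_N)$ is not yet known to be tight. We
choose instead the explicit sequence $G_N\coloneqq(I-\gamma\cL)^{-1}H_N$, which is
tight and for which \eqref{eq:expansion} reads $\Gamma_N(G_N)=G_N+o_p(1)$. Since
$\Gamma_N$ is a $\gamma$-contraction, an approximate fixed point is close to the
exact one. Thus $Y_N=G_N+o_p(1)$, which gives the second CLT.

\subsection{Contributions}

Our contributions are the following.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item We prove Theorem~2.1 of \cite{CIM} without differentiating any operator.
The proof is self-contained up to the law of large numbers, the multivariate CLT,
and the theorems of Banach, Arzel\`a--Ascoli, and Prokhorov.
\item We show that the linearization hypothesis of that theorem is redundant.
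Hence the sufficient conditions developed in Section~2.3 of \cite{CIM} are not
needed for the CLT.
\item By the same argument, we prove the limit theorem for nonunique optimal
policies \cite[Theorem~2.7]{CIM} without its stochastic equicontinuity and
directional linearization hypotheses.
\end{enumerate}

\subsection{Related literature}

\paragraph{Empirical dynamic programming.}
The model and the limit laws are those of \cite{CIM}, which contains the only
earlier proof of the theorem known to us. We also take from \cite{CIM} the
observation that $V$ is H\"older continuous and the solution map used in the
nonunique case. Milz and Shapiro \cite{MilzShapiro} treat finite horizons by the
delta method, under a stochastic equicontinuity condition. Earlier
infinite-horizon results include \cite{ShapiroCheng} for SAA optimal values and
\cite{ZhuDongLam} for finitely many states and actions.

\paragraph{Static stochastic optimization.}
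To first order, a perturbed minimum depends only on the values of the
perturbation at the original minimizers. This principle goes back to Danskin
\cite{Danskin} and underlies Shapiro's asymptotics for SAA optimal values
\cite{Shapiro1991}. Our penalty estimate is a direct version of it that is uniform
in the state. Such uniformity can fail without further conditions; see
\cite{Firpo}.

\paragraph{Perturbed contractions.}
Pointwise convergent contractions with a common modulus have convergent fixed
points \cite{Bonsall,Nadler}, and our last step is a stochastic form of this
classical argument. Dai and Zhang \cite{DaiZhang} study the fixed points of a
Bellman operator rescaled as in \eqref{eq:Gamma}, for a different problem with
finitely many states and sampled actions. A contraction estimate also appears in
the proof of Theorem~2.7 in \cite{CIM}. There the limiting operator is evaluated
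at the empirical fixed point, which calls for extra hypotheses. We exchange the
two roles.

\paragraph{CLTs for random continuous functions.}
Like \cite{CIM}, we need a CLT for sums of independent H\"older continuous
functions. It is a special case of the theorem of Jain and Marcus
\cite{JainMarcus}. We include the standard proof by symmetrization and chaining
(cf.\ Sections~2.2 and~2.3 in \cite{VW}) and claim no novelty for it.

\subsection{Outline}

Section~\ref{sec:model} presents the model and the limit theorems, and
Section~\ref{sec:discussion} compares the two proofs.
Appendix~\ref{app:proofs} contains our proof, and Appendix~\ref{app:classical}
proves the classical CLT just mentioned.

\section{Discounted stochastic optimal control and its sample approximation}
\label{sec:model}

A system with states in $\cX\subset\mathbb R^n$ and controls in
$\cU\subset\mathbb R^m$ evolves by $x_{t+1}=F(x_t,u_t,\xi_t)$. The disturbances
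$\xi_t$ are independent and have a common law $P$ with support
$\Xi\subset\mathbb R^d$. For a given $\gamma\in(0,1)$, the controller minimizes the
expectation of $\sum_{t\ge0}\gamma^tf(x_t,u_t,\xi_t)$. We put
$\cS\coloneqq\cX\times\cU$, write $|\cdot|$ for Euclidean norms, and equip spaces
of continuous functions with the sup norm $\|\cdot\|_\infty$.

\subsection{Assumptions and operators}

We work under the two standing assumptions of \cite{CIM}.

\begin{assumption}[Compactness and Lipschitz continuity]\label{ass:model}
\textup{(i)} $\cX$, $\cU$, and $\Xi$ are nonempty compact sets.
\textup{(ii)} Both $f\colon\cS\times\Xi\to\mathbb R$ and
$F\colon\cS\times\Xi\to\cX$ are continuous.
\textup{(iii)} For some nonnegative $K\in L^2(P)$ and every $\xi\in\Xi$, the maps
$f(\cdot,\xi)$ and $F(\cdot,\xi)$ are $K(\xi)$-Lipschitz on $\cS$.
\end{assumption}

For $W\in C(\cX)$, we set
\begin{align*}
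[\cA W](x,u)&\coloneqq\E_{\xi\sim P}[W(F(x,u,\xi))],\\
[\cQ(W)](x,u)&\coloneqq\E_{\xi\sim P}[f(x,u,\xi)]+\gamma[\cA W](x,u),\\
[\cT W](x)&\coloneqq\min_{u\in\cU}\,[\cQ(W)](x,u).
\end{align*}
Let $\xi^{(1)},\xi^{(2)},\ldots$ be independent with law $P$. Substituting the
empirical distribution of the first $N$ observations for $P$ defines
$\hat\cA_N$, $\hat\cQ_N$, and $\hat\cT_N$. Averaging and minimizing are
nonexpansive in the sup norm, so $\cT$ and $\hat\cT_N$ are $\gamma$-contractions
of $C(\cX)$. Their fixed points are $V$ and $\hat V_N$. The optimality gap and the
set of optimal controls are
\[
g(x,u)\coloneqq[\cQ(V)](x,u)-V(x)
\quad\text{and}\quad
\cU^\star(x)\coloneqq\{u\in\cU:g(x,u)=0\}.
\]
The function $g$ is continuous and nonnegative, and each $\cU^\star(x)$ is
nonempty and compact.

\begin{assumption}[Common outcome of optimal controls]\label{ass:unique}
There are continuous maps $f^\star\colon\cX\times\Xi\to\mathbb R$ and
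$F^\star\colon\cX\times\Xi\to\cX$ with $f(x,u,\cdot)=f^\star(x,\cdot)$ and
$F(x,u,\cdot)=F^\star(x,\cdot)$ whenever $x\in\cX$ and $u\in\cU^\star(x)$.
\end{assumption}

When Assumption~\ref{ass:unique} holds, we write
\begin{gather*}
[\cL W](x)\coloneqq\E_{\xi\sim P}[W(F^\star(x,\xi))],
\qquad
\Phi^\star(x,\xi)\coloneqq f^\star(x,\xi)+\gamma V(F^\star(x,\xi)),\\
H_N(x)\coloneqq N^{-1/2}\sum_{i=1}^N
\bigl(\Phi^\star(x,\xi^{(i)})-\E_{\xi\sim P}[\Phi^\star(x,\xi)]\bigr).
\end{gather*}
As $\|\cL W\|_\infty\le\|W\|_\infty$, the Neumann series provides a bounded inverse
of $I-\gamma\cL$ on $C(\cX)$.

\subsection{Functional CLT without a linearization hypothesis}

We now state the main result, which is proved in Appendix~\ref{app:main}. The
arrow $\rightsquigarrow$ stands for convergence in distribution, and $o_p(1)$ for
a term whose sup norm tends to zero in probability.

\begin{theorem}\label{thm:clt}
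Under Assumptions~\ref{ass:model} and~\ref{ass:unique}, there is a centered
Gaussian random element $\mathfrak H$ of $C(\cX)$ with covariance
$\operatorname{Cov}_{\xi\sim P}(\Phi^\star(x,\xi),\Phi^\star(x',\xi))$ such that,
in $C(\cX)$,
\begin{align}
N^{1/2}(\hat\cT_NV-\cT V)&=H_N+o_p(1)\rightsquigarrow\mathfrak H,
\label{eq:one-step}\\
N^{1/2}(\hat V_N-V)&=(I-\gamma\cL)^{-1}H_N+o_p(1)
\rightsquigarrow(I-\gamma\cL)^{-1}\mathfrak H.
\label{eq:clt}
\end{align}
Moreover,
\begin{equation}\label{eq:linearization}
N^{1/2}\bigl(\hat\cT_N\hat V_N-\hat\cT_NV-\gamma\cL(\hat V_N-V)\bigr)=o_p(1).
\end{equation}
\end{theorem}

Theorem~2.1 of \cite{CIM} asserts the limit in \eqref{eq:one-step} and, with
\eqref{eq:linearization} as an additional hypothesis, the limit in
\eqref{eq:clt}. It is therefore contained in Theorem~\ref{thm:clt}.

\begin{remark}[Tightness versus boundedness]
The operators $\hat\cA_N$ need not converge to $\cA$ in norm. If
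$\cX=\Xi=[0,1]$, $F(x,u,\xi)=\xi$, and $P$ is uniform, then $\hat\cA_N-\cA$ has
norm $2$ for all $N$, because $P$ and the empirical distribution are mutually
singular. A bound on $\|Y_N\|_\infty$ alone thus does not make
$(\hat\cA_N-\cA)Y_N$ small. The convergence is, however, uniform on compact
subsets of $C(\cX)$. This is why we test $\Gamma_N$ on a sequence that is tight by
construction.
\end{remark}

\subsection{Optimal controls with different outcomes}

Assumption~\ref{ass:unique} can be traded for lower hemicontinuity of
$\cU^\star$, that is, for the requirement that
$\operatorname{dist}(u,\cU^\star(x_k))\to0$ whenever $x_k\to x$ in $\cX$ and
$u\in\cU^\star(x)$. Let
\[
\Phi(s,\xi)\coloneqq f(s,\xi)+\gamma V(F(s,\xi)),\quad s\in\cS,
\qquad\text{and}\qquad
Z_N\coloneqq N^{1/2}\bigl(\hat\cQ_N(V)-\cQ(V)\bigr).
\]

\begin{theorem}\label{thm:nonunique}
Under Assumption~\ref{ass:model}, $Z_N\rightsquigarrow\mathfrak Y$ in $C(\cS)$,
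where $\mathfrak Y$ is centered Gaussian with covariance
$\operatorname{Cov}_{\xi\sim P}(\Phi(s,\xi),\Phi(s',\xi))$. If $\cU^\star$ is also
lower hemicontinuous, then the equation
\[
\mathfrak Z(x)=\min_{u\in\cU^\star(x)}
\bigl\{\mathfrak Y(x,u)+\gamma[\cA\mathfrak Z](x,u)\bigr\},\qquad x\in\cX,
\]
has exactly one solution $\mathfrak Z\in C(\cX)$, and
$N^{1/2}(\hat V_N-V)\rightsquigarrow\mathfrak Z$ in $C(\cX)$.
\end{theorem}

This is Theorem~2.7 of \cite{CIM} with conditions (19) and (23) of that paper
deleted. The proof is in Appendix~\ref{app:nonunique}.

\section{Discussion}
\label{sec:discussion}

Our proof and that of \cite{CIM} both start from the CLT for $Z_N$. From there,
\cite{CIM} establishes tangential Hadamard differentiability of the minimum
operator, using continuity theorems for parametric minima, Danskin's lemma,
Dini's theorem, and a differentiability criterion for Lipschitz maps. It then
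applies the functional delta method. The linearization condition is checked
separately, for finite models or by means of compact transition operators and
Donsker classes containing $\hat V_N$. Here Lemma~\ref{lem:expansion} and the
one-line bound \eqref{eq:residual} replace all of these steps. In particular, the
functional CLTs for inventory control and harvesting in \cite{CIM} follow as soon
as Assumptions~\ref{ass:model} and~\ref{ass:unique} have been verified.

The Lipschitz condition enters only through the tightness of $(Z_N)$, so any
other criterion for that tightness would serve as well. Compactness of $\cX$,
$\cU$, and $\Xi$ is used throughout, and we do not treat unbounded models.

\appendix

\section{Proofs for Section~\ref{sec:model}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:clt}}
\label{app:main}

Assumption~\ref{ass:model} is in force throughout. A sequence of random continuous
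functions on a compact set is \emph{tight} if, for each $\varepsilon>0$, one
compact set of functions contains each term with probability at least
$1-\varepsilon$. Sums and continuous images of tight sequences are tight. If all
terms lie in a closed set, the compact sets can be chosen inside it. By
Prokhorov's theorem, a sequence converges in distribution if and only if it is
tight and its finite-dimensional distributions converge; see Sections~5 and~7 in
\cite{Billingsley}.

We use the following case of the Jain--Marcus CLT \cite{JainMarcus}. It does not
involve the control problem, and Appendix~\ref{app:classical} recalls its proof.

\begin{lemma}[CLT for H\"older functions]\label{lem:classical}
Let $\varphi\colon\cS\times\Xi\to\mathbb R$ be continuous. Suppose that there are
$\alpha\in(0,1]$ and $\Lambda\in L^2(P)$ with
$|\varphi(s,\xi)-\varphi(t,\xi)|\le\Lambda(\xi)|s-t|^\alpha$ for all $s,t,\xi$. Then
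\[
X_N\coloneqq N^{-1/2}\sum_{i=1}^N
\bigl(\varphi(\cdot,\xi^{(i)})-\E_{\xi\sim P}[\varphi(\cdot,\xi)]\bigr)
\]
converges in distribution in $C(\cS)$ to a centered Gaussian process with the
covariance of $\varphi(\cdot,\xi)$.
\end{lemma}

\begin{lemma}\label{lem:static}
We have $Z_N\rightsquigarrow\mathfrak Y$ in $C(\cS)$, with $\mathfrak Y$ as in
Theorem~\ref{thm:nonunique}. In particular, $(Z_N)$ is tight.
\end{lemma}

\begin{proof}
Put $k\coloneqq1+\E[K(\xi)]$ and $D\coloneqq1+\operatorname{diam}\cS$. Choose
$\alpha\in(0,1]$ with $\gamma k^\alpha<1$, and let
$c\coloneqq kD/(1-\gamma k^\alpha)$. If $W$ is $\alpha$-H\"older with constant $c$
and $r=|x-x'|$, then Jensen's inequality and $r\le Dr^\alpha$ give
\[
|[\cT W](x)-[\cT W](x')|\le kr+\gamma c(kr)^\alpha\le cr^\alpha .
\]
So $\cT$ preserves the nonempty closed set of such $W$, and this set contains the
fixed point $V$. Now apply Lemma~\ref{lem:classical} with $\varphi=\Phi$ and
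$\Lambda=DK+\gamma cK^\alpha$.
\end{proof}

We turn to the operator $\Gamma_N$ from \eqref{eq:Gamma}. Since
$\hat\cQ_N(V+N^{-1/2}W)=\cQ(V)+N^{-1/2}(Z_N+\gamma\hat\cA_NW)$, we have
\begin{equation}\label{eq:penalized}
[\Gamma_N(W)](x)=\min_{u\in\cU}\,\bigl[N^{1/2}g+Z_N+\gamma\hat\cA_NW\bigr](x,u).
\end{equation}
This operator is a $\gamma$-contraction with fixed point $Y_N=N^{1/2}(\hat V_N-V)$.
Hence $\|Y_N-W\|_\infty\le\gamma\|Y_N-W\|_\infty+\|\Gamma_N(W)-W\|_\infty$, that is,
\begin{equation}\label{eq:residual}
\|Y_N-W\|_\infty\le(1-\gamma)^{-1}\|\Gamma_N(W)-W\|_\infty
\quad\text{for all }W\in C(\cX).
\end{equation}
No measurability issues arise: $\Gamma_N(W)$ is jointly continuous in the sample
and $W$, and so $Y_N$ is continuous in the sample by \eqref{eq:residual}.

For $h\in C(\cS)$, let
\[
[\cM h](x)\coloneqq\min_{u\in\cU^\star(x)}h(x,u),
\qquad\text{and let}\qquad
\cD\coloneqq\{h\in C(\cS):\cM h\text{ is continuous}\}.
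\]
The map $\cM$ is nonexpansive in the sup norm. Therefore $\cD$ is closed and
$\cM\colon\cD\to C(\cX)$ is continuous. The next lemma is the core of the proof.

\begin{lemma}[Expansion along tight sequences]\label{lem:expansion}
Let $(W_N)$ be a tight sequence in $C(\cX)$, which may depend on the sample, and
suppose that $h_N\coloneqq Z_N+\gamma\cA W_N$ takes values in $\cD$. Then
$\Gamma_N(W_N)=\cM h_N+o_p(1)$.
\end{lemma}

\begin{proof}
We first replace $\hat\cA_N$ by $\cA$. Let $\cC\subset C(\cX)$ be compact. The
functions $W(F(s,\cdot))$ with $(W,s)\in\cC\times\cS$ form a continuous image of
$\cC\times\cS$ in $C(\Xi)$, so they have a finite $\varepsilon$-net for every
$\varepsilon>0$. The law of large numbers on these nets gives
$\sup_{W\in\cC}\|(\hat\cA_N-\cA)W\|_\infty\to0$ almost surely. By tightness,
$(\hat\cA_N-\cA)W_N=o_p(1)$, and \eqref{eq:penalized} becomes
\begin{equation}\label{eq:lln}
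\Gamma_N(W_N)=\min_{u\in\cU}\,[N^{1/2}g+h_N](\cdot,u)+o_p(1).
\end{equation}

Next we discard the suboptimal controls. Let $\cC'\subset\cD$ be compact and
$\varepsilon>0$. We claim that, for all sufficiently large $N$,
\begin{equation}\label{eq:sandwich}
[\cM h](x)-\varepsilon\le\min_{u\in\cU}\,[N^{1/2}g+h](x,u)\le[\cM h](x)
\quad\text{for all }h\in\cC',\ x\in\cX.
\end{equation}
The upper bound holds because $g(x,\cdot)=0$ on $\cU^\star(x)$. As $g\ge0$, the
lower bound can be violated only by triples in the compact set
\[
\bigl\{(h,x,u)\in\cC'\times\cS:h(x,u)\le[\cM h](x)-\varepsilon\bigr\}.
\]
On this set $u\notin\cU^\star(x)$, so $g$ is positive and hence bounded away from
zero, while $[\cM h](x)-h(x,u)$ is bounded. For large $N$, the penalty $N^{1/2}g$
therefore exceeds this difference on the whole set, which proves
\eqref{eq:sandwich}.

By Lemma~\ref{lem:static}, $(h_N)$ is tight in the closed set $\cD$. We may thus
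choose $\cC'$ to contain each $h_N$ with probability at least $1-\varepsilon$, and
the assertion follows from \eqref{eq:lln} and \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Assumption~\ref{ass:unique}, $Z_N(x,u)=H_N(x)$ and $[\cA W](x,u)=[\cL W](x)$
whenever $u\in\cU^\star(x)$. Consequently, for every $W\in C(\cX)$,
\[
\cM(Z_N+\gamma\cA W)=H_N+\gamma\cL W\in C(\cX),
\]
so $Z_N+\gamma\cA W\in\cD$. In particular, $H_N=\cM Z_N$ is tight, and the
multivariate CLT yields $H_N\rightsquigarrow\mathfrak H$. It follows that
$G_N=(I-\gamma\cL)^{-1}H_N$ is tight and that
$G_N\rightsquigarrow(I-\gamma\cL)^{-1}\mathfrak H$.

Lemma~\ref{lem:expansion}, applied with $W_N=0$ and with $W_N=G_N$, gives
\[
\Gamma_N(0)=H_N+o_p(1)
\quad\text{and}\quad
\Gamma_N(G_N)=H_N+\gamma\cL G_N+o_p(1)=G_N+o_p(1).
\]
The first relation proves \eqref{eq:one-step}. By \eqref{eq:residual}, the second
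implies $Y_N=G_N+o_p(1)$, which proves \eqref{eq:clt}. Finally, the left-hand side
of \eqref{eq:linearization} equals $(I-\gamma\cL)Y_N-\Gamma_N(0)$, and each of
these two terms is $H_N+o_p(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonunique}}
\label{app:nonunique}

\begin{proof}[Proof of Theorem~\ref{thm:nonunique}]
The first assertion is Lemma~\ref{lem:static}. For $h\in C(\cS)$, the function
$\cM h$ is lower semicontinuous because $\{g=0\}$ is compact, and upper
semicontinuous because $\cU^\star$ is lower hemicontinuous. Thus $\cD=C(\cS)$, and
$W\mapsto\cM(h+\gamma\cA W)$ is a $\gamma$-contraction of $C(\cX)$. Its unique
fixed point $R(h)$ satisfies
$\|R(h)-R(h')\|_\infty\le\|h-h'\|_\infty+\gamma\|R(h)-R(h')\|_\infty$, so $R$ is
continuous. Hence $R(Z_N)$ is tight and
$R(Z_N)\rightsquigarrow R(\mathfrak Y)=\mathfrak Z$. Lemma~\ref{lem:expansion}
gives $\Gamma_N(R(Z_N))=R(Z_N)+o_p(1)$, and \eqref{eq:residual} gives
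$Y_N=R(Z_N)+o_p(1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:classical}}
\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Since $\varphi$ is bounded, the multivariate CLT gives the finite-dimensional
limits. By the Arzel\`a--Ascoli theorem, tightness follows once we show that
\begin{equation}\label{eq:modulus}
\sup_N\,\E\Bigl[\,\sup_{|s-t|\le2^{-j}}|X_N(s)-X_N(t)|\Bigr]\to0
\quad\text{as }j\to\infty .
\end{equation}
Choose $2^{-j}$-nets $\cS_j\subset\cS$ with $O(2^{j(n+m)})$ points. Let $E_j$ be
the set of ordered pairs $(s,t)$ of points in $\cS_j\cup\cS_{j+1}$ with
$|s-t|\le3\cdot2^{-j}$, and let
$\Delta_j\coloneqq\max_{(s,t)\in E_j}(X_N(s)-X_N(t))$. For $s\in\cS$, write $s_l$
for a nearest point in $\cS_l$. Then $(s_l,s_{l+1})\in E_l$ and $s_l\to s$, and
$(s_j,t_j)\in E_j$ if $|s-t|\le2^{-j}$. As $X_N$ is continuous and each $E_l$ is
symmetric, telescoping bounds the inner supremum in \eqref{eq:modulus} by
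$3\sum_{l\ge j}\Delta_l$.

To estimate $\E[\Delta_j]$, let $\sigma_1,\ldots,\sigma_N$ be independent uniform
signs, independent of the sample. If $B\subset\mathbb R^N$ is a finite set of
vectors of length at most $r$, then Jensen's inequality and
$\cosh y\le e^{y^2/2}$ give
\begin{equation}\label{eq:finite-max}
\E\Bigl[\max_{b\in B}\sum_{i=1}^N\sigma_ib_i\Bigr]
\le\inf_{\lambda>0}\frac1\lambda\log\bigl(\#B\cdot e^{\lambda^2r^2/2}\bigr)
=r\sqrt{2\log\#B}.
\end{equation}
By Jensen's inequality again, $\E[\Delta_j]$ does not decrease when the means in
$X_N$ are replaced by the values of $\varphi$ at an independent copy of the
sample. The summands are then symmetric, so multiplying them by the signs
$\sigma_i$ preserves their joint law. Separating the two samples and applying
\eqref{eq:finite-max} conditionally on the sample, we obtain
\begin{align*}
\E[\Delta_j]
&\le2\,\E\Bigl[\max_{(s,t)\in E_j}N^{-1/2}\sum_{i=1}^N
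\sigma_i\bigl(\varphi(s,\xi^{(i)})-\varphi(t,\xi^{(i)})\bigr)\Bigr]\\
&\le2\,(3\cdot2^{-j})^\alpha\sqrt{2\log\#E_j}\;
\E\Bigl[\Bigl(\frac1N\sum_{i=1}^N\Lambda(\xi^{(i)})^2\Bigr)^{1/2}\Bigr]
\le C\,\|\Lambda\|_{L^2(P)}\,2^{-j\alpha}\sqrt{j+1},
\end{align*}
where $C$ depends on neither $N$ nor $j$. These bounds are summable in $j$, which
proves \eqref{eq:modulus}.
\end{proof}

\end{document}
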